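# Exactly Optimal Learning from Human Response Data on Any Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can the item parameters of the Rasch model be learned from a given pattern of responses? Known entrywise guarantees need random or well-connected assignments and bounded parameters, and most hold only up to constants. We remove these restrictions.

For any assignment and any real user and item parameters, let $\Gamma$ be the expected sup norm of a Gaussian vector whose covariance is the inverse conditional Fisher information. We give a tuning-free, polynomial-time estimator with the following guarantee. Whenever $\Gamma\to0$, its mean entrywise error on an event of probability $1-o(1)$ is at most $(1+o(1))\Gamma$. No other assumption is made. We also prove that the constant $1$ is optimal and that $\Gamma\to0$ is necessary for consistency, provided users who answer many items have scores of large variance.

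## 1 INTRODUCTION

In the Rasch model (Rasch, 1960), user $l$ with ability $\theta_l^*$ gives a binary response to item $i$ with difficulty $\beta_i^*$ according to
$$\Pr(X_{li}=1)=\frac1{1+\exp(\beta_i^*-\theta_l^*)}.\tag{1}$$
The goal is to estimate all $m$ difficulties from the responses of $n$ users whose abilities are unknown.

Nguyen and Zhang (2023) proved that a spectral algorithm has entrywise error $O(\sqrt{\log m/(np)})$. They assume that each response is observed independently with probability $p$, that $np^2\gtrsim\log m$ and $mp\gtrsim\log n$, and that all parameters are bounded. Yang and Ma (2024) reached the sparse regime $mp\ge2$, $np\gtrsim\log^3n$ by random pairing. Three questions remain.

**The Design.** Tests are linked through anchor items, and students only see questions near their grade. Such designs are far from uniform and can have a tiny spectral gap.

**The Range of the Parameters.** The constants in these bounds grow exponentially with the range of the parameters. A guarantee should instead depend on how informative the responses are.

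**Efficiency.** For fixed $m$, conditional maximum likelihood attains the inverse conditional information (Andersen, 1970). We ask how far this benchmark remains attainable when $m$ grows and each user answers as few as two items.

**Our Contributions.** One theorem addresses all three questions.

- In Section 3.1 we show that a counting estimator attains the Gaussian benchmark $\Gamma$ with leading constant $1$, uniformly over all designs and all real parameters. The only hypothesis is that $\Gamma$ is small. Section 3.2 deduces a top-$K$ guarantee.
- In Section 3.3 we prove a matching local minimax lower bound. It covers every design with bounded parameters, and every design with bounded test length and arbitrary parameters.

## 2 PROBLEM DESCRIPTION & THE COUNTING ALGORITHM

User $l$ answers the items in $S_l\subseteq[m]$, where $m\ge2$. The *design* $(S_l)_{l\le n}$ is fixed and arbitrary. Responses are independent and follow (1), with $\theta^*\in\mathbb R^n$ and $\beta^*\in\mathbb H=\{x\in\mathbb R^m:\mathbf 1^\top x=0\}$. We view $X_l$ as a vector in $\mathbb R^m$ that vanishes outside $S_l$. The margins are $r_l=\sum_iX_{li}$ and $s_i=\sum_lX_{li}$, and we put $V_l=\operatorname{Var}(r_l)$. Define
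$$\mathcal I=\sum_l\mathbb E\operatorname{Cov}(X_l\mid r_l),\qquad \eta\sim N(0,\mathcal I^+),\qquad\Gamma=\mathbb E\|\eta\|_\infty .$$
The conditional information $\mathcal I$ is the Laplacian of a weighted graph on the items. We assume this graph is connected, since otherwise $\beta^*$ is not identifiable. The vector $\eta$ is its Gaussian free field. By Ding, Lee and Peres (2012), $\Gamma^2$ is comparable to the cover time of the graph divided by its total weight.

**The Counting Algorithm.** Let $\mathcal N(r,s)$ be the number of binary arrays on the design with margins $(r,s)$. Write $\mathbf e_i$ for the unit vector of item $i$, and $b_i=\mathbf e_i-\mathbf e_1$.

> **Algorithm 1: The Counting Algorithm**
>
> **Input:** the design and the responses. **Output:** $\hat\beta\in\mathbb H$.
>
> 1. Compute the margins $(r,s)$.
> 2. Compute $z_i=\log\mathcal N(r,s+b_i)$ for every $i$. If a count is zero, return $0$.
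> 3. Return $\hat\beta=z-(\mathbf 1^\top z/m)\mathbf 1$.

Each count is a number of subgraphs of a bipartite graph with prescribed degrees. It can be approximated to relative error $1/n$ in randomized polynomial time (Jerrum, Sinclair and Vigoda, 2004). Since $\Gamma\gtrsim n^{-1/2}$, this approximation does not affect our results.

The algorithm is a relative of the spectral algorithm, whose walker moves from item $i$ to item $j$ through a user with $X_{li}=1$ and $X_{lj}=0$. Start the walker at item 1, and let it *swap* these two responses as it moves. The uniform law on arrays with margins $(r,s+b_i)$, $i\in[m]$, is stationary for this walk. Under it the walker is at $i$ with probability proportional to $e^{\hat\beta_i}$.

The counts $\mathcal N$ appear in Rasch (1960). Ratios of neighboring coefficients are classical estimators in power series families (Roy and Mitra, 1957). Our contribution is their analysis in high dimension.

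## 3 FINE-GRAINED ANALYSIS OF THE COUNTING ALGORITHM

### 3.1 Entrywise Error Bound

**Theorem 3.1.** *For every $\varepsilon>0$ there is $c(\varepsilon)>0$ with the following property. For every design and every $(\theta^*,\beta^*)$ with $\Gamma\le c(\varepsilon)$, there is a random vector $Z\in\mathbb H$ such that*
$$\Pr\big(\|\hat\beta-\beta^*-Z\|_\infty>\varepsilon\Gamma\big)\le\varepsilon
\qquad\text{and}\qquad
\mathbb E\Phi(Z)\le\mathbb E\Phi(\eta)+\varepsilon\Gamma$$
*for every convex $\Phi$ that is 1-Lipschitz for $\|\cdot\|_\infty$. In particular, $\mathbb E\|Z\|_\infty\le(1+\varepsilon)\Gamma$.*

The threshold $c(\varepsilon)$ does not depend on $n$, $m$, the design or the parameters.

Under uniform sampling with bounded parameters, $mp\ge1$ and $np\gg\log m$, the matrix Chernoff bound gives $\Gamma\lesssim\sqrt{\log m/(np)}$ with high probability. This is the rate of Nguyen and Zhang (2023).

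For a different example, let $k$ users answer each pair $\{i,i+1\}$, with abilities within a constant of both difficulties. The range of $\beta^*$ may then be of order $m$. Here $\eta$ is a centered Gaussian random walk and $\Gamma\asymp\sqrt{m/k}$, so $k\gg m$ suffices. The spectral gap diverges only when $k\gg m^2$.

The closest results on fixed designs are the following.

- Chen, Li, Ouyang and Xu (2023) prove efficiency of joint maximum likelihood in the Rasch model, for dense, balanced designs with bounded parameters.
- In the Bradley–Terry–Luce model, which has no user parameters, Hendrickx, Olshevsky and Saligrama (2020) identify effective resistance as the relevant quantity when each pair is compared many times.
- In the same model, Chen (2023) bounds entrywise errors by effective resistances plus a term involving the $\ell_1$ norm of electrical flows. Yang and Ma (2026) obtain error $O(\log^{3/2}m/\sqrt\lambda)$ for spectral gap $\lambda\gtrsim\log m$ and bounded parameters. See also Han, Luo and Xu (2026).

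The difficulty on a general design is that small Taylor remainders add up along long electrical flows. Our proof uses exact swap identities instead. The error of Algorithm 1 is a log-ratio of probabilities of neighboring margins. We set aside a small part of the data, in the analysis only, and show that it makes all these ratios close to one. The remaining data then determine the ratios to first order.

### 3.2 Top-$K$ Recovery Guarantee

Let $\Delta_K$ be the gap between the $K$-th and $(K+1)$-th largest entries of $\beta^*$, and let $\sigma_*^2=\max_i\operatorname{Var}(\eta_i)$.

**Theorem 3.2.** *In the setting of Theorem 3.1, suppose that $\Delta_K>2(1+\varepsilon)\Gamma+2\tau$ for some $\tau>0$. Then the $K$ largest entries of $\hat\beta$ identify the top $K$ items with probability at least $1-\varepsilon-(\sigma_*+\varepsilon\Gamma)/\tau$.*

Thus a gap of $(2+o(1))\Gamma$ suffices when $\Gamma\to0$ and $\sigma_*=o(\Gamma)$.

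### 3.3 Lower Bounds

**Theorem 3.3.** *There is an absolute constant $C$ such that, for every sufficiently small $\varepsilon>0$ and every integer $d_0\ge2$, there is $c(\varepsilon,d_0)>0$ with the following property. Suppose that $\Gamma\le c(\varepsilon,d_0)$ and that*
$$\text{every user has }|S_l|\le d_0\text{ or }V_l\ge1/\varepsilon.\tag{2}$$
*Then there is a prior on the parameters $(\theta,\beta)$ within sup-distance $\varepsilon/d_0$ of $(\theta^*,\beta^*)$ under which every $\mathbb H$-valued estimator $\tilde\beta$ satisfies*
$$\Pr(\|\tilde\beta-\beta\|_\infty>z)\ge\Pr\big((1-C\varepsilon)\|\eta\|_\infty>z\big)-\varepsilon\qquad\text{for all }z>0 .$$

If $|\theta_l^*-\beta_i^*|$ is bounded over the observed pairs, then $V_l\gtrsim|S_l|$, so (2) holds for a suitable $d_0$. It also holds for arbitrary parameters when test lengths are bounded.

On the neighborhood in the theorem, $\mathcal I$ changes by a factor $1\pm O(\varepsilon)$. For users with $|S_l|\le d_0$, this is because every row probability does. For the others it follows from Lemma A.1. Hence the local minimax risk for the loss $\min\{\|\tilde\beta-\beta\|_\infty/\Gamma,M\}$ tends to **exactly 1** as $\Gamma\to0$, then $\varepsilon\to0$, then $M\to\infty$. Algorithm 1 attains this limit.

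Under (2), the hypothesis of Theorem 3.1 is also necessary. If $\Gamma>c=c(\varepsilon,d_0)$, replicate all users until $\Gamma\in(c/2,c]$ and apply Theorem 3.3. Even with these extra data, every estimator has error bounded away from zero with probability bounded away from zero.

## 4 CONCLUSION

One number determines the entrywise accuracy attainable in the Rasch model, with its exact constant, and one estimator attains it on every design.

Some limitations remain. Our failure probability vanishes with $\Gamma$ but is not shown to be polynomially small in $m$. The running time is a large polynomial. The lower bound excludes users who answer very many items with nearly deterministic outcomes. We have not addressed privacy, for which an equally sharp theory on arbitrary designs would be valuable.

# Supplementary Materials

## A Proofs of Entrywise Error Guarantee

### A.1 Preliminaries

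We identify symmetric matrices with quadratic forms and take inverses on $\mathbb H$. We use the following known facts.

**(F1)** Let a centered Gaussian process on a finite set have expected maximum $w$ (see Talagrand, 2014). A set that is $a$-separated in the canonical metric has at most $e^{Cw^2/a^2}$ points. There are also nested partitions $\mathcal A_h$ with $|\mathcal A_0|=1$, $|\mathcal A_h|\le2^{2^h}$ and $\sum_h2^{h/2}\operatorname{diam}\mathcal A_h(i)\le Cw$ for every $i$.

**(F2)** Increasing the covariance of a centered Gaussian vector increases the mean of every convex function. Also $\sigma_*\le C\Gamma$, so $\|\eta\|_\infty/\Gamma$ is sub-Gaussian with an absolute constant.

**(F3)** (Bonami's inequality.) A polynomial $P$ of degree $k$ in independent signs has $\|P\|_q\le q^{k/2}\|P\|_2$ for $q\ge2$.

**(F4)** (van Handel, 2018, Section 7.) For vectors $x_1,x_2,\dots$ and independent signs $\epsilon_k$,
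$$\mathbb E\Big\|\sum_k\epsilon_kx_kx_k^\top\Big\|\le C\Big\|\sum_kx_kx_k^\top\Big\|^{1/2}\max_k\|x_k\|\sqrt{\log(k+1)} .$$

**(F5)** (Efron, 1965.) The law of independent Bernoulli variables given their sum is stochastically increasing in the sum. Hence, given the sum, the laws under $X_k=1$ and $X_k=0$ can be coupled to differ by one swap. In particular, the conditional covariance matrix is a Laplacian.

**(F6)** Elementary symmetric polynomials are real stable. Products and coefficient extraction preserve stability or give zero (Wagner, 2011). Thus $j\mapsto\mathcal N(r,s+jb_i)$ lists the coefficients of a real-rooted polynomial for $i\neq1$, and
$$\mathcal N(r,s+b_i)\,\mathcal N(r,s-b_i)\le\mathcal N(r,s)^2 .$$

A *block* $B$ is a set of responses of one user, and a *row* is a value of $X_B$. Write $p_i$ for the success probabilities, $v_i=p_i(1-p_i)$, $V_B=\sum_{i\in B}v_i$, and $r_B$ for the sum of the responses. Put $U_B=X_B-\mathbb E[X_B\mid r_B]$ and $\mathcal I_B=\mathbb EU_BU_B^\top$. With $\bar\varphi_B$ the $v$-weighted mean of $\varphi$, put
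$$\mathcal J_B(\varphi)=\sum_{i\in B}v_i(\varphi_i-\bar\varphi_B)^2=\frac1{V_B}\sum_{i<j}v_iv_j(\varphi_i-\varphi_j)^2 .$$
The subscript $l$ refers to the block of all responses of user $l$.

**Lemma A.1.** $(1-1/V_B)\mathcal J_B\preceq\mathcal I_B\preceq\mathcal J_B$.

*Proof.* Let $\chi_i=X_i-p_i$ and $S=\sum_i(\varphi_i-\bar\varphi_B)\chi_i$. Then $\mathcal I_B(\varphi)=\mathcal J_B(\varphi)-\operatorname{Var}\mathbb E[S\mid r_B]$. The variable
$$(1-p_i)p_jX_i(1-X_j)-p_i(1-p_j)X_j(1-X_i)=v_j\chi_i-v_i\chi_j-(p_j-p_i)\chi_i\chi_j$$
has mean zero given $r_B$. Multiply it by $(\varphi_i-\varphi_j)/V_B$ and sum over $i<j$. This shows that $S$ has the same conditional mean as $V_B^{-1}\sum_{i<j}(\varphi_i-\varphi_j)(p_j-p_i)\chi_i\chi_j$, whose variance is at most $\mathcal J_B(\varphi)/V_B$. ∎

Part (a) of the next lemma is a form of Bernoulli part extraction (McDonald, 1979).

**Lemma A.2.** *Let $V_B\le V_0$ and $\varepsilon>0$. The following hold with constants depending only on $V_0$ and $\varepsilon$.*

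*(a) The law of $X_B$ is a mixture in which, with probability $\kappa_{ij}$, it is uniform on two rows that differ by swapping responses $i$ and $j$. Moreover, $\sum_{i<j}\kappa_{ij}(\varphi_i-\varphi_j)^2\ge c\,\mathcal I_B(\varphi)$.*

*(b) There are antisymmetric functions $f^\varphi(x,x')$ on pairs of rows differing by a swap, linear in $\varphi$ and zero for constant $\varphi$, with the following property. Define*
$$Y^\varphi(x)=\sum_{x'}\frac{|f^\varphi(x,x')|}{\Pr(x)},\qquad \varphi^\top\tilde U_B(x)=\sum_{x'}\frac{f^\varphi(x,x')}{\Pr(x)} .$$
*Then $Y^\varphi\le C\|\varphi\|_\infty$, $\ \mathbb E(Y^\varphi)^2\le C\mathcal I_B(\varphi)$, and $\mathbb E(\varphi^\top\tilde U_B-\varphi^\top U_B)^2\le\varepsilon^2\mathcal I_B(\varphi)$.*

*Proof.* Let $B_a$ be the set of responses whose more likely value is $a\in\{0,1\}$, with ties broken arbitrarily. Call response $k$ *unusual* if it takes the other value. Let $\xi_k$ indicate this event, let $o_k\in[v_k,4v_k]$ be its odds, and put $\xi=\sum_k\xi_k$. Let $O_a=\sum_{k\in B_a}o_k$, and let $m_a$ be the $o$-weighted mean of $\varphi$ on $B_a$. If one set is empty, take $m_0=m_1$.

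*The mixture.* Put $w_{ij}=o_io_j/O_a$ if $i,j\in B_a$, and $w_{ij}=o_io_j$ otherwise. In the first case, the rows with unusual sets $\{i\}$ and $\{j\}$ differ by a swap. In the second case, those with unusual sets $\emptyset$ and $\{i,j\}$ do. These four rows have probabilities $P_0o_i$, $P_0o_j$, $P_0$ and $P_0o_io_j$, where $P_0\ge e^{-4V_0}$. So the mixture exists with $\kappa_{ij}=cw_{ij}$. Conditioning on its component gives $\mathcal I_B\succeq c\,\mathcal W$, where
$$\mathcal W(\varphi)=\sum_{i<j}w_{ij}(\varphi_i-\varphi_j)^2\ge\sum_a\sum_{k\in B_a}o_k(\varphi_k-m_a)^2+O_0O_1(m_0-m_1)^2 .$$

*The flow.* Put $\psi_k=\varphi_k-m_0$ if $r_B>|B_1|$, and $\psi_k=\varphi_k-m_1$ otherwise. For each $k$ and each value of $r_B$, send mass $\psi_k\Pr(r_B)\operatorname{Var}(X_k\mid r_B)$ from $\{X_k=1\}$ to $\{X_k=0\}$ along the coupling in (F5). At a row $x$, the net outflow divided by $\Pr(x)$ is $\sum_k\psi_kU_k=\varphi^\top U_B$. The total absolute flow divided by $\Pr(x)$ is at most $Y=\sum_k|\psi_kU_k|$.

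Given $r_B$, we have $\xi=\big|r_B-|B_1|\big|+2j$ for an integer $j\ge0$. The value $j$ has conditional probability at most $(O_0O_1)^j/j!^2$, because elementary symmetric polynomials of nonnegative numbers satisfy $e_{a+j}\le e_ae_j$ and $e_j\le e_1^j/j!$. Hence $\mathbb E[(\xi+1)^2\mid r_B]\le C(\xi+1)^2$ pointwise. Since $|U_k|\le\xi_k+\mathbb E[\xi_k\mid r_B]$, we get $\|U_B\|_1\le C(\xi+1)$. By Cauchy–Schwarz,
$$\mathbb E(\xi+1)Y^2\le C\sum_k\mathbb E(\xi+1)^2\xi_k\psi_k^2 .$$
If $k\in B_a$ is unusual and $\psi_k\ne\varphi_k-m_a$, then $B_{1-a}$ also contains an unusual response. By independence, $\mathbb E(\xi+1)^2\xi_k\le Co_k$ and $\mathbb E(\xi+1)^2\xi_k\xi_j\le Co_ko_j$ for $j\ne k$. Therefore
$$\mathcal I_B(\varphi)\le\mathbb E(\xi+1)Y^2\le C\mathcal W(\varphi)\le C'\mathcal I_B(\varphi),$$
which completes (a).

For (b), delete all swaps that touch a row with $\xi>\xi_0$. This makes $Y^\varphi\le C\|\varphi\|_\infty$. It affects only rows with $\xi\ge\xi_0-1$, so the mean squared change is at most $C'\mathcal I_B(\varphi)/\xi_0$. Take $\xi_0$ large. ∎

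The next two lemmas replace the matrix Chernoff bound and the usual high-dimensional central limit theorem. Neither involves $\log m$.

**Lemma A.3.** *Let $M_k$ be independent random matrices in $b\cdot\operatorname{conv}\{yy^\top:y\in\mathbb H,\|y\|_1\le2\}$, and let $M=\sum_k\mathbb EM_k$. For each $\delta>0$, with probability at least $1-C(b,\delta)\Gamma^2$,*
$$-\delta(M+\mathcal I)\preceq\sum_kM_k-M\preceq\delta(M+\mathcal I).$$

*Proof.* We may assume that $\Gamma$ is small. Put $A=M+\mathcal I$, $\tilde M_k=A^{-1/2}M_kA^{-1/2}$ and $D=\|\sum_k(\tilde M_k-\mathbb E\tilde M_k)\|$. By Jensen's inequality, to bound $\mathbb ED$ we may assume $\tilde M_k=x_kx_k^\top$, with $x_k=\sqrt bA^{-1/2}y_k$ and $\|y_k\|_1\le2$. By (F2), these vectors have Gaussian width and norms at most $C\Gamma$.

Fix a realization, order it by decreasing norm, and put $S=\|\sum_kx_kx_k^\top\|$. By (F1), for each $p\ge1$ all $x_k$ lie within $C\Gamma/\sqrt p$ of a subspace of dimension at most $e^p$. Their squared projections on it sum to at most $e^pS$. So $\|x_k\|^2\le e^pS/k+C\Gamma^2/p$.

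Take $p=\lceil\frac12\log(k+1)\rceil$ and also use $\|x_k\|\le C\Gamma$. This gives $\|x_k\|^2\log(k+1)\le C(\Gamma^2+\Gamma\sqrt S)$. By symmetrization and (F4),
$$\mathbb ED\le C\sqrt\Gamma(1+\mathbb ES)\le C\sqrt\Gamma(2+\mathbb ED),$$
so $\mathbb ED\le C\sqrt\Gamma$.

Return to general $M_k$. Since $0\preceq\tilde M_k\preceq C\Gamma^2 I$, the Efron–Stein inequality gives $\operatorname{Var}D\le C\Gamma^2(2+\mathbb ED)$. Apply Chebyshev's inequality. ∎

**Lemma A.4.** *Let $y_k\in\mathbb H$ be independent and centered, with $\|y_k\|_1\le b$ and $\sum_k\operatorname{Cov}y_k\preceq\mathcal I$. Let $\mathsf A:\mathbb H\to\mathbb H$ satisfy $\mathsf A\mathcal I\mathsf A^\top\preceq\kappa^2\mathcal I^+$ with $\kappa\le2$. If $\Gamma\le c(b)$, then for every $\Phi$ as in Theorem 3.1,*
$$\mathbb E\Phi\Big(\mathsf A\sum_ky_k\Big)\le\mathbb E\Phi(\kappa\eta)+C(b)\Gamma^{4/3}.$$

*Proof.* We use Slepian–Stein interpolation, as in Chernozhukov, Chetverikov and Kato (2013), with Gaussian smoothing. By mollification we may assume that $f=\Phi\circ\mathsf A$ is smooth. Take independent $G,G'\sim N(0,\mathcal I)$, put $\sigma=\Gamma^{1/3}$, and set
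$$S_\tau=\sqrt\tau\sum_ky_k+\sqrt{1-\tau}\,G+\sigma G' .$$
With independent copies $y_k'$ of the $y_k$,
$$2\frac{d}{d\tau}\mathbb Ef(S_\tau)=\sum_k\int_0^1\mathbb E\,y_k'^\top\nabla^2f\big(S_\tau+\sqrt\tau(uy_k'-y_k)\big)y_k'\,du-\mathbb E\langle\nabla^2f(S_\tau),\mathcal I\rangle .$$
Absorb the shift, whose $\ell_1$ norm is at most $2b$, into $\sigma G'$. The resulting likelihood ratio is at most $1+\chi$, where $\chi=\exp(2b\|\mathcal I^+G'\|_\infty/\sigma)-1$. Since $\nabla^2f\succeq0$, the right side is at most
$$\mathbb E\,\chi\langle\nabla^2f(S_\tau),\mathcal I\rangle=\sigma^{-1}\mathbb E\big[\chi\,\nabla f^\top G'-\nabla f^\top\mathcal I\,\nabla_{G'}\chi\big],$$
by Gaussian integration by parts.

We have $|\nabla f^\top G'|\le\|\mathsf AG'\|_\infty$. By Cauchy–Schwarz, $|\nabla f^\top\mathcal I\nabla\chi|\le C\sigma_*^2(1+\chi)/\sigma$. So by (F2) the derivative is at most $C\Gamma^2/\sigma^2$. Removing $\sigma G'$ at both ends costs $C\sigma\Gamma$. Finally, $\mathbb Ef(G)\le\mathbb E\Phi(\kappa\eta)$. ∎

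### A.2 Basic Entrywise Analysis

Let $T$ be a random vector in $\mathbb Z^n\times\mathbb Z^m$, such as the margins. For a random variable $F$ and an item $i$, define functions on the lattice by
$$[F]_i(t)=\mathbb E\big[F\,\mathbf 1\{T-\mathbf e_i=t\}\big],\qquad Q_i=[1]_i .$$

A *swap system* consists of independent finite-valued variables, called *sites*, that determine $T$, and a connected multigraph on $[m]$ with conductances $c_e$. Each edge uses two sites, and the edges using any one site have total conductance at most 1. Each oriented edge $e$, from $i$ to $j$ with reversal $\bar e$, carries a function $K_e\in[0,C_0]$ of its two sites. We require $\mathbb EK_e=1$, and $[FK_e]_i=[FK_{\bar e}]_j$ whenever $F$ is a function of the other sites. With $A_e=1-K_e$, this reads
$$[F]_i-[F]_j=[FA_e]_i-[FA_{\bar e}]_j .\tag{3}$$

In this subsection, $\nabla_ex=x_i-x_j$ and $\mathcal E(x)=\sum_ec_e|\nabla_ex|^2$, summed over unoriented edges. The effective resistance is $R(i,j)=\sup_x(x_i-x_j)^2/\mathcal E(x)$, with maximum $R_*$. A bar on a function denotes its average over the two ends of an edge. We write $\Gamma_0$ for the expected sup norm of the free field of $\mathcal E$, so that $R_*\le C\Gamma_0^2$. Constants depend only on $C_0$.

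**Proposition A.5.** *If $\Gamma_0\le c$, then $\sum_t\max_i|Q_i(t)-Q_1(t)|\le C\Gamma_0$.*

We iterate (3) without reusing a site, in the spirit of self-avoiding walk expansions (Massoulié, 2014). A *word* $\gamma=(e_1,\dots,e_k)$ is a sequence of oriented edges with disjoint sites. Put $c_\gamma=\prod_jc_{e_j}$ and $A_\gamma=\prod_jA_{e_j}$.

**Lemma A.6.** *For $q\ge2$ and real coefficients $a_\gamma$,*
$$\Big\|\sum_{|\gamma|=k}c_\gamma a_\gamma A_\gamma\Big\|_q\le(Cqk)^{k/2}\Big(\sum_{|\gamma|=k}c_\gamma a_\gamma^2\Big)^{1/2}.$$

*Proof.* Split $A_e$ into its conditional mean given one of its sites and the remainder. Each part is bounded, and is centered in one *primary* site given the other site. Expanding the products gives $2^k$ sums. Fix one of them.

Color the sites red or blue uniformly at random. The sum equals $4^k$ times the average, over colorings, of its restriction to words whose primary sites are red and whose other sites are blue. Condition on the coloring and the blue sites. Symmetrize each red site with an independent copy and a random sign. This gives a polynomial of degree $k$ in the signs, to which we apply (F3).

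Each set of $k$ primary sites has $k!$ orderings, and the words with a given ordering have $\sum c_\gamma\le2^k$. So by Cauchy–Schwarz the squared $L^2$ norm is at most $C^kk!\sum c_\gamma a_\gamma^2$. ∎

Fix a small constant $\alpha>0$. For each integer $p\ge1$, let $N_p$ be a maximal set containing item 1 whose pairwise resistances exceed $\alpha/p$. By (F1), if $\Gamma_0$ is small enough, then $|N_p|\le e^p$ and $p_0:=\lfloor\alpha/R_*\rfloor\ge1$. Note that $N_p=\{1\}$ for $p\le p_0$.

**Lemma A.7.** *Let $N=N_p$, $\rho=\alpha/p$ and $\delta=e^{-5p}$. There is a partition $\mathcal P_p$ of $[m]$ into at most $e^{27p}$ classes, with a single class if $p\le p_0$. For each item $u$ there is a weight $\Lambda\ge1$ on $[m]$ such that the following hold.*

*(a) For each item $w$ and each set $\mathcal U$ of at most $2p$ sites, there is an identity*
$$x_w-x_u=\sum_ec_eg_e\nabla_ex+\sum_{a\in N}h_ax_a\qquad(x\in\mathbb R^m).$$
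*Here $g$ vanishes on edges using $\mathcal U$, $\ \sum_ec_eg_e^2\bar\Lambda_e\le40\rho\Lambda(w)$, and $\|h\|_2\le2\delta\sqrt{\Lambda(w)}$.*

*(b) If $\mathcal U=\emptyset$ and $w$ is in the class of $u$, the two bounds can be replaced by $R(u,w)+\delta^2$ and $\delta^2$.*

*(c) Part (a) also holds with $x_w$ alone on the left, and with $\Lambda$ and $\delta$ replaced by 1.*

*Proof.* Let $G$ be the Green function with zero boundary values on $N$, and let $H(w,\cdot)$ be harmonic measure on $N$. Then
$$x_w=\sum_{a\in N}H(w,a)x_a+\mathcal E(G(w,\cdot),x),\qquad \mathcal E(G(w,\cdot))=G(w,w)\le\rho .\tag{4}$$
For distinct $a,b\in N$, some function with values in $[0,1]$ equals 1 at $a$, equals 0 at $b$, and has energy at most $1/\rho$. Take the minimum of these functions over $b$. The Dirichlet principle then gives $\mathcal E(H)=\sum_a\mathcal E(H(\cdot,a))\le|N|^2/\rho$.

*An embedding.* For a vector-valued function $f$, let $\mu_f(i)=\frac12\sum_{e\ni i}c_e|\nabla_ef|^2$. This measure has mass $\mathcal E(f)$. By a Neumann series, the equation
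$$2\rho\,\nu=\mu_H+\sum_a\nu(a)\mu_{G(a,\cdot)}$$
has a solution $\nu\ge0$ of mass at most $\mathcal E(H)/\rho$. Define
$$\Psi(w)=(H(w,\cdot),G(w,\cdot))\in\ell^2(N)\oplus L^2(\nu).$$
Then $\mu_\Psi=2\rho\nu$ and $\mathcal E(\Psi)\le2e^{2p}/\rho$. If $N=\{1\}$, then $\Psi$ is constant.

*The partition.* Take a maximal $\delta^2/2$-separated subset $z_1,\dots,z_M$ of the image of $\Psi$, and classify items by the nearest $z_j$. The image of each class has diameter at most $\delta^2$. The functions $(\delta^2/4-|\Psi-z_j|)_+$ have disjoint supports, so their energies sum to at most $2\mathcal E(\Psi)$. If $M\ge2$, each has energy at least $\delta^4/(16R_*)$. Hence $M\le64pe^{22p}\le e^{27p}$.

*A Caccioppoli inequality.* Put $W=|\Psi-\Psi(u)|^2$, $\Lambda=1+W/\delta^2$ and $\phi=G(w,\cdot)-G(u,\cdot)$. Let $\mathcal S=\sum_ec_e\bar W_e(\nabla_e\phi)^2$. Since $\phi W$ vanishes on $N$ and at $u$, (4) gives $\mathcal E(\phi,\phi W)=\phi(w)W(w)\le\rho W(w)$. We also have
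$$\nabla(\phi W)=\bar W\nabla\phi+\bar\phi\nabla W,\qquad|\nabla W|\le2\sqrt{\bar W}\,|\nabla\Psi|,$$
and
$$\sum_ec_e\bar\phi_e^2|\nabla_e\Psi|^2\le\sum_i\phi_i^2\mu_\Psi(i)=2\rho\|\phi\|_{L^2(\nu)}^2\le2\rho W(w).$$
Thus $\mathcal S\le\rho W(w)+2\sqrt{2\rho W(w)\mathcal S}$, which gives $\mathcal S\le10\rho W(w)$.

Moreover, $\mathcal E(\phi)\le\min\{2\rho,R(u,w)\}$ and $\|H(w,\cdot)-H(u,\cdot)\|_2\le\sqrt{W(w)}$. Subtracting (4) at $u$ from (4) at $w$ proves (b), since there $W(w)\le\delta^4$.

*Deleting sites.* Let $\mathcal E^\Lambda(x)=\sum_ec_e(\nabla_ex)^2/\bar\Lambda_e$ and $z(x)=\max_w|x_w-x_u|/\sqrt{\Lambda(w)}$. The same subtraction and Cauchy–Schwarz give
$$z(x)\le\sqrt{10\rho\,\mathcal E^\Lambda(x)}+\delta\|x\|_{\ell^2(N)} .$$
Since $(\nabla_ex)^2\le4z(x)^2\bar\Lambda_e$, the edges using $\mathcal U$ contribute at most $8p\,z(x)^2$ to $\mathcal E^\Lambda(x)$. For $80\alpha\le1/4$ we can therefore drop them, at the cost of doubling the right side. The Hahn–Banach theorem now gives (a). Part (c) follows in the same way from (4), with $z(x)=\|x\|_\infty$. ∎

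Choose a probability vector $\pi$ with $\pi(a)\ge e^{-2p}$ for all $p$ and all $a\in N_p$. This is possible because $\sum_{p\ge1}e^{-p}<1$. Put $\bar Q=\sum_a\pi(a)Q_a$. By Jensen's inequality,
$$\big\|[F]_a/\bar Q\big\|_{L^q(\bar Q)}\le\|F\|_q/\pi(a).\tag{5}$$

**Lemma A.8.** *Let $u,v$ lie in one class of $\mathcal P_p$, let $1\le y\le p$, and put $d=\sqrt{R(u,v)}+e^{-p}$. Then, pointwise,*
$$|Q_v-Q_u|\le Cd\sqrt y\,Q_u+e^{-p}\bar Q+E_{uv},$$
*where $E_{uv}\ge0$ and $\sum_tE_{uv}(t)\le Cd\sqrt y\,e^{-120y}$.*

*Proof.* We expand $Q_v$ in steps. Before step $j$, each unfinished term is a multiple of $[A_\gamma]_w$, with $|\gamma|=j-1$. Apply an identity from Lemma A.7 to $x_i=[A_\gamma]_i$, taking $\mathcal U$ to be the sites of $\gamma$:

- for $j=1$, use (b);
- for $2\le j\le p$, use (a);
- for $j>p$, use (c) at level $j$.

The terms at $u$ and at the net are finished. By (3), the edge terms equal $\sum_ec_eg_e[A_\gamma A_e]_{i(e)}$. Here the sum is over oriented edges, $i(e)$ is the tail, and $g_{\bar e}=-g_e$. These terms are unfinished. The process terminates because each step uses new sites. We obtain
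$$Q_v-Q_u=\Big[\sum_{k=1}^{p-1}M_k\Big]_u+\sum_{k\ge0}\ \sum_{a\in N_{\max(p,k+1)}}[L_{k,a}]_a .\tag{6}$$
Here $M_k=\sum_{|\gamma|=k}c_\gamma g_\gamma A_\gamma$, where $g_\gamma$ is the product of the coefficients $g$ along $\gamma$. The variable $L_{k,a}$ is the same sum with the extra factor $h_a$ from step $k+1$.

Summing over the last edge of $\gamma$ repeatedly gives, for $1\le k\le p$,
$$\sum_{|\gamma|=k}c_\gamma g_\gamma^2\Lambda(i(e_k))\le2d^2\prod_{j=2}^k\frac{80\alpha}{\max(j,p)} .\tag{7}$$
For $k>p$ the same bound holds without $\Lambda$.

*The net terms.* The product in (7) is at most $(80\alpha)^{k-1}/k!$. For small $\alpha$, Lemma A.6 therefore gives $\|L_{k,a}\|_{120}\le Ce^{-5k}$, with an extra factor $e^{-5p}$ when $k<p$. By (5), the double sum in (6) equals $\omega\bar Q$ for a function $\omega$ with
$$\|\omega\|_{L^{120}(\bar Q)}\le Ce^{3p-5p}+C\sum_{k\ge p}e^{3k-5k}\le Ce^{-2p}.$$
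Hence $\sum_t(|\omega|-e^{-p})_+\bar Q\le Ce^{-121p}$.

*The main terms.* Take $q=2+120y/k$, so that $qk\le122\min(p,ky)$. Lemma A.6 and (7) give
$$\|M_k\|_q\le a_k:=Cd\sqrt{ky}\,(C\alpha)^{(k-1)/2}.$$
Thus $\mathbb E(|M_k|-e^ka_k)_+\le a_ke^{-k(q-1)}\le a_ke^{-120y}$. For small $\alpha$, $\sum_ke^ka_k\le Cd\sqrt y$. Finally, $[M]_u=Q_u\,\mathbb E[M\mid T-\mathbf e_u]$, so Jensen's inequality completes the proof. ∎

*Proof of Proposition A.5.* Take $\mathcal A_h$ from (F1) for the metric $\sqrt R$, and put $p_h=\max(2^h,p_0)$. Let $\mathcal B_h$ be the common refinement of $\mathcal A_h,\mathcal P_{p_0},\dots,\mathcal P_{p_h}$. Then $\mathcal B_0$ is trivial and $|\mathcal B_{h+1}|\le e^{110\cdot2^h}$. For large $h$, all classes are singletons.

Choose a representative of each class, with item 1 for $\mathcal B_0$. Link each representative at level $h+1$ to that of its parent class. Apply Lemma A.8 to this link, with $y=2^h$ and $p=p_h$. The sum $E$ of all the functions $E_{uv}$ satisfies
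$$\sum_tE(t)\le C(\sqrt{R_*}+e^{-p_0})\le C\Gamma_0 .$$
Along the chain from item 1 to item $i$, the coefficients of $Q_u$ and $\bar Q$ sum to at most
$$C\sum_h2^{h/2}\big(\operatorname{diam}\mathcal A_h(i)+e^{-p_h}\big)\le C\Gamma_0 .$$
So $D=\max_i|Q_i-Q_1|$ satisfies $D\le C\Gamma_0(Q_1+D+\bar Q)+E$ pointwise. Absorb $D$ into the left side and sum over $t$. ∎

### A.3 The Exact Constant

*Proof of Theorem 3.1.* Take $\varepsilon$ small, with $1/\varepsilon$ an integer. Below, $c$ and $C$ may depend on $\varepsilon$, while $O(\varepsilon)$ hides only absolute constants. It suffices to prove the theorem with $O(\varepsilon)$ in place of $\varepsilon$. Let $T=(r,s)$. All auxiliary randomness is used only in the analysis.

**Step 1: setting aside a seed.** Call a user *long* if $V_l\ge7/\varepsilon$, and *short* otherwise. Divide the responses of each long user into *atoms*, each of variance between $1$ and $9/4$. Group these atoms into $D_l\ge3$ *cells*, each containing between $1/\varepsilon$ and $2/\varepsilon$ atoms.

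The *seed* contains one uniformly chosen atom from each cell. It also contains each short user with probability $\varepsilon$. All these choices are independent. The remaining responses are *fresh*.

Let $\mathcal P$ be the following random partition of the fresh responses into blocks. Each fresh short user is a block. The fresh atoms of each long user are divided uniformly at random into groups of fixed sizes between $1/\varepsilon$ and $2/\varepsilon$. Every block has variance at most $7/\varepsilon$. Since further conditioning reduces variance,
$$\sum_{B\in\mathcal P}\mathcal I_B\preceq\mathcal I.\tag{8}$$

We next prove a near converse. Let $F$ be the fresh set of a long user. For an atom $a\subseteq F$, put $z_a=\sum_{i\in a}v_i(\varphi_i-\bar\varphi_F)$. Since $\sum_az_a=0$, sampling without replacement gives
$$\mathcal J_F(\varphi)-\mathbb E_{\mathcal P}\sum_{B\subseteq F}\mathcal J_B(\varphi)=\mathbb E_{\mathcal P}\sum_{B\subseteq F}\frac{(\sum_{a\subseteq B}z_a)^2}{V_B}\le\varepsilon\sum_az_a^2\le3\varepsilon\mathcal J_F(\varphi).$$
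The user's seed has smaller variance than $F$. So by Cauchy–Schwarz,
$$\mathcal J_F(\varphi)\ge\mathcal J_l(\varphi)-2\sum_{i\text{ in the seed}}v_i(\varphi_i-\bar\varphi_l)^2 .$$
Add the subtracted terms over all cells, together with $\mathcal I_l$ for the short users in the seed. By Lemma A.1, the total has mean at most $3\varepsilon\mathcal I$. Its summands are independent and satisfy the hypothesis of Lemma A.3. Hence, using Lemma A.1 again, with probability at least $1-C\Gamma^2$,
$$\mathbb E_{\mathcal P}\sum_{B\in\mathcal P}\mathcal I_B\succeq(1-O(\varepsilon))\mathcal I.\tag{9}$$

**Step 2: the seed is a swap system.** For each short user in the seed, reveal the component of the mixture in Lemma A.2(a). If it is the pair $\{i,j\}$, add a unit edge. This edge uses the user's row and a dummy site, with $K_e=2X_{l,i(e)}$.

For the seed atom of each cell $a$, draw and reveal an item $i_a$ with probability proportional to $v_i$. Independently, declare the atom *alive* with probability $e^{-9}$, without revealing this. If the atom is alive, response $i_a$ is a fair coin and its other responses take their more likely values. Otherwise its row is drawn from the residual law. This residual law exists by the row probabilities in the proof of Lemma A.2.

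Each seed atom, with its flag, is a site. For any two cells $a,b$ of user $l$, join $i_a$ to $i_b$ with conductance $1/D_l$. For the orientation from $i_a$ to $i_b$, let $K_e$ be the indicator that both atoms are alive, $X_{li_a}=1$ and $X_{li_b}=0$, normalized to have mean one.

Let $\mathcal F$ record the choice of seed and everything revealed. Given $\mathcal F$, we have a swap system for the seed margins $T^0$, with $C_0$ absolute.

To bound its energy, divide each long user's cells into three groups, each with at least $D_l/5$ cells. For each $k\le3$, the user's energy is at least
$$\frac15\sum_{a\notin\text{group }k}\Big(\varphi_{i_a}-\operatorname*{avg}_{b\in\text{group }k}\varphi_{i_b}\Big)^2 .$$
Given the draws in group $k$, these are independent rank-one terms. Each item is drawn with probability at least $\varepsilon v_i/6$. So the conditional mean of the sum is at least $c\mathcal J_{B_k}(\varphi)$, where $B_k$ consists of the user's responses outside group $k$. Every pair of responses lies in some $B_k$, so $\sum_k\mathcal J_{B_k}\succeq\mathcal J_l\succeq\mathcal I_l$.

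Apply Lemma A.3 with a small $\delta$, once conditionally for each $k$ and once for the short users. With probability at least $1-C\Gamma^2$, we obtain $\mathcal E\succeq c\mathcal I$, and hence $\Gamma_0\le C\Gamma$. Let $\mathcal G\in\mathcal F$ be the event that this and (9) both hold. Put $Q_i^0(t)=\Pr(T^0-\mathbf e_i=t\mid\mathcal F)$. On $\mathcal G$, Proposition A.5 gives
$$\sum_t\max_i|Q_i^0(t)-Q_1^0(t)|\le C\Gamma .\tag{10}$$

**Step 3: an exact identity for the fresh data.** Condition on $\mathcal F$, on the event $\mathcal G$. The fresh responses keep their original law and are independent of the seed. Let $T^1$ be their margins.

For a block $B\in\mathcal P$, take the flow from Lemma A.2(b). Let $D_i^\varphi(x)$ be the sum of $f^\varphi(x,x')/\Pr(x)$ over the swaps that change $x_i$ from 1 to 0. A swap $x'=x-\mathbf e_i+\mathbf e_j$ satisfies $x-\mathbf e_i=x'-\mathbf e_j$. Antisymmetry of the flow therefore gives
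$$\sum_i[D_i^\varphi]_i=0,\qquad\mathbb E[\tilde U_B\mid r_B]=0,\qquad\mathbb ED_i^\varphi=\big(\mathbb E[U_B\tilde U_B^\top]\varphi\big)_i .\tag{11}$$
For $u\in\mathbb R^m$, define a centered random vector $y_B(u)\in\mathbb H$ by
$$\varphi^\top y_B(u)=\sum_i(\mathbb ED_i^\varphi-D_i^\varphi)u_i .$$
By Lemma A.2(b),
$$y_B(\mathbf 1)=-\tilde U_B,\qquad\|y_B(u)\|_1\le C\|u\|_\infty,\qquad\operatorname{Cov}y_B(u)\preceq C\|u\|_\infty^2\mathcal I_B .$$

Let $\tilde{\mathcal I}=\mathbb E_{\mathcal P}\sum_B\mathbb E[\tilde U_BU_B^\top]$. By Lemma A.2(b), (8) and (9), the operator $\mathcal I^{-1/2}\tilde{\mathcal I}\mathcal I^{-1/2}$ is within $O(\varepsilon)$ of the identity on $\mathbb H$. So $\mathsf A=\tilde{\mathcal I}^{-1}$ satisfies $\mathsf A\mathcal I\mathsf A^\top\preceq(1+O(\varepsilon))\mathcal I^+$.

Let $\Pi$ be the projection onto $\mathbb H$, and let $Q^{\mathcal F}_i(t)=\Pr(T-\mathbf e_i=t\mid\mathcal F)$. Summing (11) over blocks and averaging over $\mathcal P$ gives
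$$\Pi Q^{\mathcal F}(t)=\mathbb E\Big[\mathsf A\sum_By_B\big(Q^0(t-T^1)\big)\,\Big|\,\mathcal F\Big].$$
Write $Q^0=Q_1^0\mathbf 1+u$ and $M=-\mathsf A\sum_B\tilde U_B$. The term $Q_1^0\mathbf 1$ contributes $\mathbb E[M\mathbf 1\{T-\mathbf e_1=t\}\mid\mathcal F]$.

For the term $u$, take sup norms, sum over $t$, and substitute $t'=t-T^1$. By Lemma A.4 and (10), the result is at most
$$\sum_{t'}\mathbb E\Big[\Big\|\mathsf A\sum_By_B(u(t'))\Big\|_\infty\,\Big|\,\mathcal F\Big]\le C\Gamma\sum_{t'}\|u(t')\|_\infty\le C\Gamma^2 .$$

Now remove the conditioning. Define $Z=\mathbb E[\mathbf 1_{\mathcal G}M\mid T]$, viewed as a function of $t=T-\mathbf e_1$, and $Q_i^{\mathcal G}(t)=\Pr(\mathcal G,\,T-\mathbf e_i=t)$. We have shown that
$$\sum_t\|\Pi Q^{\mathcal G}(t)-Q_1(t)Z(t)\|_\infty\le C\Gamma^2 .\tag{12}$$
Also $\sum_B\operatorname{Cov}\tilde U_B\preceq(1+\varepsilon)^2\mathcal I$. Apply Lemma A.4 given $\mathcal F$ and $\mathcal P$, then Jensen's inequality and $\Phi(0)\le\mathbb E\Phi(\eta)$. For small $\Gamma$, this gives
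$$\mathbb E\Phi(Z)\le\mathbb E\Phi(\eta)+O(\varepsilon)\Gamma .$$

**Step 4: from probabilities to the estimator.** Let $P$ be the mass function of $(r,s)$. At the observed margins, put $\varrho_i^\pm=P(r,s\pm b_i)/P(r,s)$. Since $Q_i\ge Q_i^{\mathcal G}$ and $\Pr(\mathcal G^c)\le C\Gamma^2$, inequality (12) gives a variable $\zeta\ge0$ with $\mathbb E\zeta\le C\Gamma^2$ and
$$\varrho_i^+\ge1+(Z_i-Z_1)-\zeta\qquad\text{for all }i .$$

Repeat the argument for the complemented responses $1-X$, with the same seed and the flows negated. This preserves $\mathcal G$ and $\tilde{\mathcal I}$, and it replaces $Z$ by $-Z$. After enlarging $\zeta$, we also have
$$\varrho_i^-\ge1-(Z_i-Z_1)-\zeta\qquad\text{for all }i .$$

Since $P(r,s)\propto\mathcal N(r,s)\exp(\theta^{*\top}r-\beta^{*\top}s)$, (F6) gives $\varrho_i^+\varrho_i^-\le1$. By Markov's inequality, $\|Z\|_\infty\le\Gamma^{3/4}$ and $\zeta\le\Gamma^{3/2}$ with probability at least $1-C\Gamma^{1/4}$. On this event all counts are positive, and
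$$|\log\varrho_i^+-(Z_i-Z_1)|\le C\Gamma^{3/2}\qquad\text{for all }i .$$
Finally, $\log\varrho_i^+=(\hat\beta_i-\beta_i^*)-(\hat\beta_1-\beta_1^*)$. Centering gives $\|\hat\beta-\beta^*-Z\|_\infty\le C\Gamma^{3/2}$, which proves the theorem. ∎

*Proof of Theorem 3.2.* Take $\Phi(x)=(\|x\|_\infty-\Gamma)_+$. The Gaussian Poincaré inequality gives $\mathbb E\Phi(\eta)\le\sigma_*$. Hence $\Pr(\|Z\|_\infty>\Gamma+\tau)\le(\sigma_*+\varepsilon\Gamma)/\tau$. Outside this event and the exceptional event of Theorem 3.1, the entrywise error is less than $\Delta_K/2$. ∎

## B Proofs of Lower Bounds

*Proof of Theorem 3.3.* Put $\delta=\varepsilon/d_0$ and $|h|^2=h^\top\mathcal Ih$. Let $\mathcal C=\{h\in\mathbb H:\|h\|_\infty\le\delta'\}$, where $\delta'\le\delta$ is small in terms of $\varepsilon$ and $d_0$. Draw $h$ from $N(0,\mathcal I^+/\varepsilon)$ conditioned on $\mathcal C$, and set $\beta=\beta^*+h$.

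**The prior on abilities.** Consider a user with $d=|S_l|\le d_0$. We make the law of $r_l$ independent of $h$ by matching moments (compare Lindsay, Clogg and Grego, 1991). For $j=0,\dots,d$, give the ability $\theta^j=\theta_l^*+j\delta/d_0$ the mass
$$a_j(h)\prod_{i\in S_l}(1+e^{\theta^j-\beta_i}).$$
Choose the $a_j(0)$ to be equal, with total mass one.

Let $E_r(h)$ be the elementary symmetric polynomial of degree $r$ in $(e^{-\beta_i})_{i\in S_l}$. The law of $r_l$ does not depend on $h$ if
$$\sum_ja_j(h)e^{jr\delta/d_0}=\frac{E_r(0)}{E_r(h)}\sum_ja_j(0)e^{jr\delta/d_0},\qquad r=0,\dots,d .$$
The matrix of this Vandermonde system depends only on $\delta$, $d$ and $d_0$. The ratios on the right lie within $e^{\pm d_0\delta'}$. So for small $\delta'$ the solution is positive. Its total mass is one, because the law of $r_l$ is unchanged.

For every other user, set $\theta_l=\theta_l^*+\bar h_l$, where $\bar h_l$ is the $v$-weighted mean of $h$ on $S_l$. The abilities are independent given $h$.

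**Curvature of the likelihood.** Let $\ell(h)$ be the resulting negative log-likelihood.

A user with $|S_l|\le d_0$ contributes $\operatorname{Cov}_\beta(X_l\mid r_l)$ to $\nabla^2\ell$. On $\mathcal C$, this is within a factor $1\pm O(\varepsilon)$ of $\operatorname{Cov}_{\beta^*}(X_l\mid r_l)$. The latter matrices are independent Laplacians of bounded trace. Their means are within a factor $e^{\pm\varepsilon}$ of $\mathcal I_l$.

Every other user contributes $\mathcal J_l$ up to a factor $1\pm O(\varepsilon)$. By (2) and Lemma A.1, this is also within such a factor of $\mathcal I_l$.

So by Lemma A.3, with probability tending to one as $\Gamma\to0$,
$$(1-O(\varepsilon))\mathcal I\preceq\nabla^2\ell\preceq(1+O(\varepsilon))\mathcal I\quad\text{on }\mathcal C .$$
Work on this event, and take gradients with respect to $|\cdot|$. The two bounds imply that, for some $L=1+O(\varepsilon)$,
$$\ell(x)\ge\ell(y)+\langle\nabla\ell(y),x-y\rangle+\frac{|\nabla\ell(x)-\nabla\ell(y)|^2}{2L}\qquad(x,y\in\mathcal C).$$
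Under exactly this condition, $\ell|_{\mathcal C}$ has a convex extension $\tilde\ell$ to $\mathbb H$ with $L$-Lipschitz gradient (Azagra, Le Gruyer and Mudarra, 2018). Let $\mu$ be the probability measure with density proportional to $\exp(-\tilde\ell(h)-\varepsilon|h|^2/2)$. The posterior of $h$ is $\mu(\cdot\mid\mathcal C)$.

**The conditioning is negligible.** The prior mass of $\frac12\mathcal C$ tends to one as $\Gamma\to0$. So with probability tending to one, $a:=\mu(\frac12\mathcal C)\ge\mu(\mathcal C)/2$.

The measure $\mu$ is $\varepsilon$-strongly log-concave, and $\|x\|_\infty\le\sigma_*|x|$ on $\mathbb H$. Let $F$ be the standard normal distribution function. The isoperimetric inequality of Bakry and Ledoux (1996) gives
$$2a\ge\mu(\mathcal C)\ge F(F^{-1}(a)+t),\qquad t=\frac{\sqrt\varepsilon\,\delta'}{2\sigma_*}\to\infty .$$
The ratio $F(x+t)/F(x)$ decreases in $x$, so for large $t$ this forces $a>1/3$. Hence $\mu(\mathcal C)\to1$.

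**Comparison with the Gaussian.** Let $\gamma=N(0,\mathcal I^+/(L+\varepsilon))$, and fix $x\in\mathbb H$. The function $L|h|^2/2-\tilde\ell(h)$ is convex. So under $\mu$, the symmetrized law of $h-x$ has an even, convex density $g$ with respect to $\gamma$.

The Gaussian correlation inequality (Royen, 2014) states that $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ for symmetric convex sets. Apply it to $K=\{y\in\mathbb H:\|y\|_\infty\le z\}$ and $K'=\{g\le u\}$. We get
$$\mu(x+K)=\int_0^\infty\gamma(K\cap\{g>u\})\,du\le\gamma(K).$$
Take $x=\tilde\beta-\beta^*$ and average over the data. Uniformly in $z$ and in the estimator,
$$\Pr(\|\tilde\beta-\beta\|_\infty\le z)\le\Pr\big(\|\eta\|_\infty\le z\sqrt{L+\varepsilon}\big)+o(1).$$
The term $o(1)$ is at most $\varepsilon$ once $\Gamma\le c(\varepsilon,d_0)$. ∎
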